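# When clique and cover inequalities are exact for relaxations of the precedence constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two standard families of cutting planes for the precedence constrained knapsack problem (PCKP) are clique inequalities and minimal induced cover inequalities lifted on their predecessors. Each belongs to a natural relaxation, in which the knapsack constraint is replaced by the pairwise conflicts that it causes, or by a single cover. We ask for which precedence orders the inequalities are as strong as the convex hulls of these relaxations, for every choice of weights and capacity. The answer is the same for both families: the order must not contain a certain five-item suborder W. The W-free orders include forests, series-parallel orders, interval orders and orders of width two. On W-free orders we separate the clique inequalities in polynomial time and the predecessor-lifted cover inequalities in pseudo-polynomial time. On general orders both separation problems are strongly NP-hard.

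*Keywords:* Precedence constrained knapsack problem; Clique inequalities; Cover inequalities; Perfect graphs; Separation.

## 1 Introduction

An instance of the *precedence constrained knapsack problem* (PCKP) consists of a set $\mathcal N$ of $n$ items, a partial order $\preceq$ on $\mathcal N$, integer values $c_i$, positive integer weights $a_i$ and a positive integer capacity $b$. The relation $j\prec i$ means that item $j$ must be packed whenever item $i$ is packed. The problem is

$$
\max\Big\{\sum_{i\in\mathcal N}c_ix_i \;:\; \sum_{i\in\mathcal N}a_ix_i\le b,\quad x_i\le x_j \text{ for } j\prec i,\quad x\in\{0,1\}^{\mathcal N}\Big\},
$$

and we write $P$ for its feasible set.

The study of $conv(P)$ began with Boyd [3], who introduced cover inequalities for it. Park and Park [19] and van de Leensel et al. [21] lifted these inequalities, and gave polynomial time rules for the coefficients of the predecessors of a minimal cover. Boland et al. [2] started instead from the graph of pairs of items that do not fit together, and determined which maximal cliques of this graph give facets. Espinoza et al. [7] developed separation, shrinking and strengthening techniques for both families.

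These papers concern the strength of individual inequalities and how to find them. Here we ask when a whole family leaves nothing further to be found. Once all clique inequalities have been added, can the conflict graph and the precedence constraints yield any other cut? Once all minimal covers have been lifted on their predecessors, can any single cover yield another cut?

For a given system of pairwise constraints, Sewell [20] proved the conjecture of Johnson and Padberg [13] that clique-type inequalities suffice exactly when an associated graph is perfect. That theorem does not say which precedence orders lead to perfect graphs. For covers, the answer is trivially negative in the absence of precedence constraints, and Laurent and Sassano [16] characterized the ordinary knapsacks for which cover inequalities describe the entire polytope. We are not aware of an answer to either question for the PCKP, even on the trees studied by Johnson and Niemi [14].

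We show that both questions are governed by one suborder on five items, which we call W. If the order contains no W, neither source yields a further cut, whatever the weights and capacity. If it contains a W, there are weights and a capacity for which both do. In this statement the weights are arbitrary, so an item together with its predecessors is allowed to exceed the capacity. The descriptions we obtain are of relaxations of $P$; they describe $conv(P)$ itself when the relaxation coincides with $P$.

Section 2 fixes notation and derives the properties of W-free orders that we need. Clique inequalities are treated in Section 3 and cover inequalities in Section 4. Section 5 deals with orders containing a W and completes the characterization (Theorem 3). Section 6 gives separation algorithms and extended formulations for W-free orders, together with hardness results for general orders. Examples follow in Section 7.

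## 2 Notation and Properties of W-Free Orders

### 2.1 Summary of Notation

Our notation, summarized in Table 1, largely follows [2].

| Notation | Definition |
|---|---|
| $A_i$, $D_i$ | the sets $\{j: j\preceq i\}$ and $\{j: i\preceq j\}$. |
| $A(B)$ | the union of the sets $A_i$, $i\in B$. The set $B$ is *closed* if $A(B)=B$. |
| $a(B)$, $H(B)$, $H_i$ | $\sum_{i\in B}a_i$, $\;a(A(B))$ and $a(A_i)$. |
| $\chi(B)$ | the characteristic vector of $B$. |
| $O$ | the polytope $\{x\in[0,1]^{\mathcal N}: x_i\le x_j \text{ for } j\prec i\}$. |
| $CG$ | the conflict graph, in which distinct items $i,j$ are adjacent if $H(\{i,j\})>b$. |
| $\kappa(U)$ | the number of components of the comparability graph on $U\subseteq\mathcal N$. |
| $0$ | a dummy index, with $x_0=1$ and $D_0=\mathcal N$. |

Table 1: Summary of Notation

The vertices of $O$ are the characteristic vectors of the closed sets. A set is *incomparable* if its items are pairwise incomparable, and *connected* if its comparability graph is connected. A set $C$ is a *cover* if $H(C)>b$. An inclusion-minimal cover is a *minimal induced cover* (MIC); it is necessarily incomparable. An item $i$ is *oversize* if $H_i>b$. Such items are deleted in [2]. We keep them, fixed at zero, so that the order does not change as the weights vary.

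### 2.2 Two Relaxations and their Inequalities

**Definition 1.** The **conflict relaxation** $P_{CG}$ consists of the vectors $\chi(I)$ with $I$ closed and $H(\{i,j\})\le b$ for all $i,j\in I$, including $i=j$. For a non-empty set $C\subseteq\mathcal N$, let $P_C$ consist of the vectors $\chi(I)$ with $I$ closed and $C\not\subseteq I$. If $C$ is a cover, we call $P_C$ a **cover relaxation**.

Both relaxations contain $P$. For $k\in\mathcal N\cup\{0\}$ and a clique $\mathcal C\subseteq D_k$ of $CG$, the *clique inequality* of [2] is

$$\sum_{j\in\mathcal C}x_j\le x_k. \tag{1}$$

It is valid for $P_{CG}$. Let $Q_{\rm clq}$ be the set of points of $O$ that vanish on oversize items and satisfy all inequalities (1).

For covers we use a form modelled on Hunter's bound for the probability of a union [12]. Let $T$ be any tree with a non-empty vertex set $B\subseteq\mathcal N$, and give each edge $e=\{p,q\}$ a label $k(e)\in(A_p\cap A_q)\cup\{0\}$. The corresponding *tree inequality* of $B$ is

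$$\sum_{j\in B}x_j\le\sum_{e\in T}x_{k(e)}. \tag{2}$$

This is the inequality $\sum_{j\in B}x_j\le|B|-1$ with the terms $1-x_{k(e)}$ added on the left. Let $Q_{\rm mic}$ be the set of points of $O$ that satisfy the tree inequalities of all MICs. Remark 1 below shows that the usual predecessor lifting defines the same polytope.

**Lemma 1.** *Every tree inequality of $B$ is valid for $P_B$.*

*Proof.* Let $I$ be closed, and root $T$ at an item of $B\setminus I$. For each $j\in B\cap I$, the edge from $j$ to its parent has its label in $I\cup\{0\}$. These edges are distinct. □

### 2.3 Properties of W-Free Orders

**Definition 2.** Five distinct items $p,q,r,u,v$ form a **W** if
$$u\prec p,\qquad u\prec q,\qquad v\prec q,\qquad v\prec r$$
are the only strict relations among them. An order is **W-free** if no five items form a W.

A W contains an N-shaped suborder, two unrelated two-item chains, and three incomparable items. Hence series-parallel orders (in particular in-forests and out-forests), interval orders and orders of width two are W-free.

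*Throughout this subsection the order is W-free.* We call the sets $D_k\cap B$, $k\in\mathcal N$, the *traces* on $B$.

**Lemma 2.** *Any two traces on an incomparable set $B$ are disjoint or nested.*

*Proof.* Otherwise there are items $u,v$ and $p,q,r\in B$ with $p\in D_u\setminus D_v$, $q\in D_u\cap D_v$ and $r\in D_v\setminus D_u$. Then $u$ and $v$ are incomparable. Each of them precedes two items of $B$, so neither equals or succeeds an item of $B$. The five items form a W. □

**Lemma 3.** *Let $B$ be incomparable with $|B|\ge2$. There are distinct $p,q\in B$ such that*

*(i) every trace on $B$ with at least two items contains both or neither of $p,q$;*

*(ii) $H(\{p,r\})\le H(\{q,r\})$ for all $r\in B\setminus\{p,q\}$.*

*Proof.* Among $B$ and its traces, take an inclusion-minimal set $Y$ with at least two items. Choose distinct $p,q\in Y$ with $H_p\le H_q$. By Lemma 2, a trace with at least two items that meets $Y$ contains $Y$. This proves (i). It follows that $A_p\cap A_r=A_q\cap A_r$ for $r\in B\setminus\{p,q\}$. Since $H(\{p,r\})=H_p+H_r-a(A_p\cap A_r)$, we obtain (ii). □

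**Lemma 4.** *Every non-empty connected set $U$ contains an item $z$ such that $z\preceq p$ for all maximal items $p$ of $U$.*

*Proof.* Let $B$ be the set of maximal items of $U$, and choose $z\in U$ with $Y=D_z\cap B$ inclusion-maximal. Comparable items $w,w'\in U$ have nested non-empty traces on $B$. If the trace of $w$ lies in $Y$, then the trace of $w'$ meets $Y$, and so lies in $Y$ by Lemma 2 and the choice of $z$. As $U$ is connected, the traces of all its items lie in $Y$. Hence $Y=B$. □

Let $j$ be an immediate predecessor of $i$. To *contract* this pair, let $\pi:\mathcal N\to\mathcal N'$ identify $i$ with $j$, and put

$$\pi(g)\preceq'\pi(h)\quad\text{if and only if}\quad g\preceq h,\ \text{ or both } g\preceq i \text{ and } j\preceq h. \tag{3}$$

This relation is well defined and transitive. It is antisymmetric because no item lies strictly between $j$ and $i$.

**Lemma 5.** *The contracted order is W-free.*

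*Proof.* Suppose that $p,q,r,u,v$ form a W in $\mathcal N'$. Let $U'$ be the union of the order intervals $[u,p]$, $[u,q]$, $[v,q]$ and $[v,r]$, and let $U=\pi^{-1}(U')$.

Suppose $\pi(g)\preceq'\pi(h)$ within one of these intervals. By (3), either $g\preceq h$, or $\pi(i)$ lies in the same interval and $g,i,j,h$ is a walk of comparable items in $U$. Thus each interval has a connected preimage. Consecutive intervals overlap, so $U$ is connected.

The items $p$ and $r$ are maximal in $U'$, so each has a preimage that is maximal in $U$. Lemma 4 gives $z\in U$ with $\pi(z)\preceq' p$ and $\pi(z)\preceq' r$. But $u\preceq'\pi(z)$ or $v\preceq'\pi(z)$. Hence $u\preceq' r$ or $v\preceq' p$, a contradiction. □

A 0-1 matrix is *totally balanced* if no square submatrix is the incidence matrix of a cycle of length at least three. The rows and columns of such a matrix can be permuted, in polynomial time, so that $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ is not a submatrix [11, 17].

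**Lemma 6.** *One can find in polynomial time two linear orders on $\mathcal N$, a row order $<$ and a column order $<_c$, such that*

$$p<q,\quad k<_c l,\quad k,l\in A_p,\quad k\in A_q\qquad\Longrightarrow\qquad l\in A_q. \tag{4}$$

*Proof.* It suffices to show that the matrix with rows $\chi(A_p)$, $p\in\mathcal N$, is totally balanced. In a cycle submatrix no row contains another, so the rows are indexed by an incomparable set. Two consecutive columns of the cycle then give traces that contradict Lemma 2. □

## 3 A Clique-Based Description of the Conflict Relaxation

We use the standard device of a conflict graph on the variables and their complements [1].

**Definition 3.** The graph $\widehat{CG}$ has two vertices $i^+$ and $i^-$ for each item $i$. Its edges are the pairs $\{i^+,j^+\}$ with $i,j$ adjacent in $CG$, and the pairs $\{i^+,k^-\}$ with $k\in A_i$.

Two published results are needed. Hayward [10] proved that a graph is perfect if neither it nor its complement has a chordless cycle of length at least five. Chvátal [6] proved that the convex hull of the stable sets of a perfect graph is the set of non-negative vectors that sum to at most one on every clique.

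Say that a vertex $q$ of a graph *dominates* another vertex $p$ if every neighbour of $p$ other than $q$ is a neighbour of $q$. In a cycle of length at least five, and in its complement, no vertex dominates another.

**Lemma 7.** *If the order is W-free, then neither $\widehat{CG}$ nor its complement has a chordless cycle of length at least five. In particular, $\widehat{CG}$ is perfect.*

*Proof.* Suppose that an induced subgraph $Z$ is such a cycle or its complement, and let $B=\{i:i^+\in Z\}$. Every vertex has at least two neighbours in $Z$, and the negative vertices are pairwise non-adjacent. Hence $|D_k\cap B|\ge2$ for every $k^-\in Z$, and $|B|\ge2$.

If $p\prec q$ for some $p,q\in B$, then $A_p\subseteq A_q$, so $q^+$ dominates $p^+$. Otherwise $B$ is incomparable, and we take $p,q$ from Lemma 3. By (i), every negative neighbour of $p^+$ in $Z$ is adjacent to $q^+$. By (ii), so is every positive neighbour other than $q^+$. In both cases $q^+$ dominates $p^+$ in $Z$, a contradiction. □

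**Theorem 1.** *If the order is W-free, then $conv(P_{CG})=Q_{\rm clq}$ for all weights and capacities.*

*Proof.* The inclusion $\subseteq$ follows from validity. Let $x\in Q_{\rm clq}$, and put $z(i^+)=x_i$ and $z(i^-)=1-x_i$. A clique of $\widehat{CG}$ consists of the positive copy of a clique $\mathcal C$ of $CG$, possibly empty, and at most one vertex $k^-$, for which $\mathcal C\subseteq D_k$. So $z\geq 0$, and by (1) it sums to at most one on every clique.

By Lemma 7 and Chvátal's theorem, $z$ is a convex combination of stable sets with positive multipliers. The vertices $i^+$ and $i^-$ are adjacent and $z(i^+)+z(i^-)=1$, so each of these stable sets contains exactly one of them. The items whose positive copies belong to such a stable set therefore form a closed set with no conflicting pair. This set contains no oversize item, because $x$ vanishes on those. Hence $x\in conv(P_{CG})$. □

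**Corollary 1.** *For a W-free order, $conv(P)=Q_{\rm clq}$ if and only if every MIC has at most two items.*

*Proof.* If every MIC has at most two items, then $P=P_{CG}$. If $B$ is a larger MIC, then $\chi(A(B))\in P_{CG}\setminus P$. □

## 4 A Cover-Based Description of the Cover Relaxation

### 4.1 The Slack of a Tree Inequality

Fix $x\in O$. For a closed set $J$ and $0\le t<1$, define

$$J_t=\{j\in J:x_j\le t\},\qquad \varphi_x(J)=\int_0^1\kappa(J_t)\,dt .$$

If $j\in J_t$ and $j\preceq i\in J$, then $i\in J_t$. Consequently, when $J=A(B)$, every component $U$ of $J_t$ meets $B$. If $B$ is also incomparable, then $U\cap B$ is the set of maximal items of $U$.

Given a linear order on a non-empty set $B$, let $B_{>p}$ be the set of items of $B$ that come after $p$, and define

$$\sigma(B)=\sum_{p\in B}\Big(\min\big\{x_k: k\in\{0\}\cup\big(A_p\cap A(B_{>p})\big)\big\}-x_p\Big). \tag{5}$$

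Join each item $p$ except the last to a later item of $B\cap D_k$, where $k$ attains the minimum for $p$, and label this edge $k$. We obtain a tree inequality of $B$ whose slack at $x$ is $\sigma(B)-1$.

**Lemma 8.** *Let $x\in O$ and let $B$ be non-empty.*

*(i) Every tree inequality of $B$ has slack at least $\varphi_x(A(B))-1$. In particular, $\sigma(B)\ge\varphi_x(A(B))$.*

*(ii) If the order is W-free and $B$ is incomparable, then $\sigma(B)=\varphi_x(A(B))$ for every linear order on $B$.*

*(iii) If the order is W-free and $B$ consists of maximal items of a closed set $J$, then $\varphi_x(A(B))\le\varphi_x(J)$.*

*Proof.* (i) Root the tree anywhere. Let $k(p)$ be the label of the edge from $p$ to its parent, with $k(p)=0$ at the root. Since $x_{k(p)}\ge x_p$, the slack plus one equals

$$\sum_{p\in B}(x_{k(p)}-x_p)=\int_0^1\big|\{p\in B:x_p\le t<x_{k(p)}\}\big|\,dt. \tag{6}$$

Let $U$ be a component of $A(B)_t$, and choose $p\in U\cap B$ nearest to the root. If $x_{k(p)}\le t$, then $k(p)\neq0$, and both $k(p)$ and the parent of $p$ lie in $U$. This contradicts the choice of $p$. Thus every component contributes at least one to the integrand.

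(ii) Let $k(p)$ attain the minimum in (5), so that (6) equals $\sigma(B)$. In a component $U$ of $A(B)_t$, take $z$ from Lemma 4. Every $p\in U\cap B$ except the last satisfies $x_{k(p)}\le x_z\le t$. Thus every component contributes at most one, and (i) gives equality.

(iii) Let $U$ be a component of $J_t$, and take $z\in U$ from Lemma 4. Each $w\in U\cap A(B)$ satisfies $w\preceq p$ for some $p\in B$. This $p$ is a maximal item of $U$, so $z\preceq p$. Hence $w,p,z$ is a walk in $U\cap A(B)$, and this set is empty or connected. Therefore $\kappa(A(B)_t)\le\kappa(J_t)$. □

**Remark 1.** The combinatorial lifting rule of [19, 21] can be stated as follows. Add the items of $A(B)\setminus B$ to an MIC $B$ one at a time, successors before predecessors, and let $\alpha_k$ be the decrease in $\kappa$ when $k$ is added. The lifted inequality is
$$\sum_{j\in B}x_j+\sum_{k\in A(B)\setminus B}\alpha_k(1-x_k)\le|B|-1 .$$
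It is a tree inequality: link the components merged by $k$ using $\alpha_k$ edges labelled $k$, and link the final components using edges labelled $0$. If the items are added in non-decreasing order of $x_k$, then $\sum_{k:x_k\le t}\alpha_k=|B\cap A(B)_t|-\kappa(A(B)_t)$. Integrating shows that the slack is $\varphi_x(A(B))-1$. By Lemma 8(i), these lifted inequalities and the tree inequalities of $B$ cut out the same subset of $O$, for any precedence order.

### 4.2 The Convex Hull

For a non-empty set $C$, let $\mathcal B(C)$ be the family of inclusion-minimal sets $B$ with $C\subseteq A(B)$. Its members are incomparable. Let $Q(C)$ be the set of points of $O$ that satisfy the tree inequalities of all $B\in\mathcal B(C)$.

**Theorem 2.** *If the order is W-free, then $conv(P_C)=Q(C)$ for every non-empty $C\subseteq\mathcal N$.*

*Proof.* For $B\in\mathcal B(C)$ we have $P_C\subseteq P_B$, so $conv(P_C)\subseteq Q(C)$ by Lemma 1. The maximal items of any closed set $J\supseteq C$ include a member of $\mathcal B(C)$. Hence Lemma 8 gives

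$$Q(C)=\{x\in O:\varphi_x(J)\ge1\text{ for all closed }J\supseteq C\}. \tag{7}$$

We prove by induction on $n$ that every vertex $x$ of $Q(C)$ lies in $conv(P_C)$. For $n=1$ both sets are $\{0\}$. For $n>1$ there are four cases.

**Case 1:** $x_i=0$ for some $i$. We may take $i$ maximal in $\mathcal N$. If $i\in C$, write $x$ as a convex combination of closed sets. None of those used contains $i$, so $x\in conv(P_C)$. If $i\notin C$, delete $i$. Closed sets of the smaller order are closed in $\mathcal N$, so the restriction of $x$ satisfies (7), and the induction hypothesis applies.

**Case 2:** $x_i=1$ for some $i$. We may take $i$ minimal in $\mathcal N$. Since $\varphi_x(\{i\})=0$, we have $C\neq\{i\}$. If $J'$ is closed in $\mathcal N\setminus\{i\}$, then $J'\cup\{i\}$ is closed in $\mathcal N$ and has the same value of $\varphi$. By (7) and induction, the restriction of $x$ is a convex combination of closed sets that do not contain $C\setminus\{i\}$. Add $i$ to each of them.

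**Case 3:** $x_i=x_j$ for some immediate predecessor $j$ of some item $i$. Contract this pair and put $x'_{\pi(g)}=x_g$. The new order is W-free by Lemma 5, and $x'$ satisfies its precedence constraints by (3).

Let $J'\supseteq\pi(C)$ be closed in the new order. Then $J=\pi^{-1}(J')$ is closed and contains $C$, and $J_t=\pi^{-1}(J'_t)$. The map $\pi$ takes connected sets to connected sets. Conversely, let $\pi(g)\preceq'\pi(h)$ in $J'_t$, with $g\not\preceq h$. Then $g\preceq i$ and $j\preceq h$. So $j$ lies in $J$, hence so does $i$, and $x_j=x_i\le x_g\le t$. Thus $g,i,j,h$ is a walk in $J_t$. It follows that $\kappa(J'_t)=\kappa(J_t)$, and so $\varphi_{x'}(J')=\varphi_x(J)\ge1$.

By (7) and induction, $x'$ is a convex combination of closed sets that do not contain $\pi(C)$. Their preimages show that $x\in conv(P_C)$.

**Case 4:** none of the above holds. Then no bound or precedence constraint is tight, so the vertex $x$ is the unique solution of the tree inequalities that are tight at $x$, taken as equations.

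Let $c$ be the first item of $C$ in the column order of Lemma 6. Every $B\in\mathcal B(C)$ meets $D_c$. If $p<q$ both belonged to $B\cap D_c$, then (4) would give $A_p\cap C\subseteq A_q$, contrary to the minimality of $B$. Hence $|B\cap D_c|=1$ for all $B\in\mathcal B(C)$.

A non-zero label in a tree inequality of $B$ precedes two items of $B$, so it does not lie in $D_c$. At the point $\chi(\mathcal N\setminus D_c)$, both sides of every such inequality therefore equal $|B|-1$. Thus $x=\chi(\mathcal N\setminus D_c)$, which is impossible as no bound is tight. □

**Corollary 2.** *If the order is W-free, then for all weights and capacities*

$$Q_{\rm mic}=O\cap\bigcap_{C\text{ a cover}}conv(P_C). \tag{8}$$

*Proof.* The inclusion $\supseteq$ is Lemma 1. Let $x\in Q_{\rm mic}$, let $C$ be a cover, and let $J\supseteq C$ be closed. The maximal items of $J$ include an MIC $B$, and Lemma 8(ii) and (iii) give $\varphi_x(J)\ge\varphi_x(A(B))\ge1$. By (7) and Theorem 2, $x\in conv(P_C)$. □

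## 5 Orders Containing a W

We now show that a single W, wherever it occurs in the order, defeats both families on the same instance.

**Lemma 9.** *Let $p,q,r,u,v$ form a W. Put $a_p=a_r=n$, give all other items weight one, and let $b=2n-1$. Then $P=P_{CG}=P_{\{p,r\}}$, and the inequality*

$$x_p+x_q+x_r\le x_u+x_v \tag{9}$$

*is valid for $P$ but is violated by a point of $Q_{\rm clq}\cap Q_{\rm mic}$.*

*Proof.* A set $B$ is a cover exactly when $p,r\in A(B)$. This gives the first assertion. Inequality (9) is a tree inequality of the non-minimal cover $\{p,q,r\}$, so it is valid by Lemma 1.

Let $J=A(\{p,q,r\})$ and $x^*=\frac12\chi(J)+\frac12\chi(A_p\cap A_r)\in O$. All five items of the W have value $\frac12$, so $x^*$ violates (9).

Since $p$ and $r$ are maximal in $J$, this set contains no oversize item, and its only conflicting pair is $\{p,r\}$. Consider a clique $\mathcal C\subseteq D_k$. If $|\mathcal C\cap J|\le1$, then (1) follows from $x^*\in O$. Otherwise $\mathcal C\cap J=\{p,r\}$ and $k\in(A_p\cap A_r)\cup\{0\}$, so both sides of (1) equal one. Hence $x^*\in Q_{\rm clq}$.

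Every MIC has at most two items. Its tree inequalities are therefore clique inequalities, or read $x_i\le0$ for an oversize item $i$. Hence $x^*\in Q_{\rm mic}$. □

Theorem 1, Corollary 2 and Lemma 9 together give the characterization.

**Theorem 3.** *For a finite partial order, the following are equivalent.*

*(i) The order is W-free.*

*(ii) For all positive integer weights and capacities, $Q_{\rm clq}=conv(P_{CG})$.*

*(iii) For all positive integer weights and capacities, equation (8) holds.*

Allowing oversize items matters for the necessity of (i). For example, if an order has a greatest item and that item is not oversize, then there are no covers at all.

## 6 Separation and Extended Formulations

Boland et al. [2] propose adding clique inequalities either in advance or by separation. On W-free orders both can be done for the entire family, and there is a pseudo-polynomial counterpart for covers. In this section the point to be separated is a rational $x\in O$.

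### 6.1 Clique Inequalities

The last step of the next proof is the four-point inequality for tree metrics [4], applied to traces.

**Lemma 10.** *If the order is W-free, then the complement of $CG$ is chordal.*

*Proof.* By Lemma 7 we need only exclude four items that induce two disjoint edges in $CG$. None of the four is oversize, since each has a non-neighbour. In this four-vertex graph, a vertex can be dominated only by its neighbour.

If $p\prec q$ among the four, then $q$ dominates $p$, so $H_q=H(\{p,q\})>b$, a contradiction. The four items are thus incomparable. Take $p,q$ from Lemma 3. Again $q$ dominates $p$, so the two edges are $\{p,q\}$ and, say, $\{r,s\}$.

By Lemma 3(i), an item in $A_p\cap A_r$ or in $A_q\cap A_s$ lies in $A_p\cap A_q$. An item in both also lies in $A_r\cap A_s$. Hence
$$a(A_p\cap A_r)+a(A_q\cap A_s)\le a(A_p\cap A_q)+a(A_r\cap A_s),$$
which gives the contradiction
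$$2b<H(\{p,q\})+H(\{r,s\})\le H(\{p,r\})+H(\{q,s\})\le2b. \qquad\square$$

A chordal graph on $n$ vertices is perfect and has at most $n$ maximal cliques [9]. A maximum weight stable set in it can be found with $O(n^2)$ operations [8].

**Theorem 4.** *If the order is W-free, then a most violated clique inequality can be found with $O(n^3)$ arithmetic operations. Moreover, $Q_{\rm clq}$ has an extended formulation with $O(n^2)$ variables and constraints.*

*Proof.* Build $CG$ with $O(n^3)$ operations. For each $k\in\mathcal N\cup\{0\}$, find a stable set of maximum $x$-weight in the complement of $CG$ restricted to $D_k$, and compare its weight with $x_k$.

Let $M_1,\dots,M_m$, $m\le n$, be the maximal cliques of the complement of $CG$. By Chvátal's theorem and linear programming duality, the maximum weight above is at most $x_k$ if and only if there are $w_{kh}\ge0$ with
$$\sum_{h=1}^m w_{kh}\le x_k,\qquad \sum_{h:\,j\in M_h}w_{kh}\ge x_j\quad\text{for all }j\in D_k .$$
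Add these constraints, for all $k$, to those of $O$, and fix the oversize items at zero. □

### 6.2 Cover Inequalities

Let the order be W-free, and fix the row and column orders of Lemma 6. For $R,L\subseteq\mathcal N$, let $\Lambda(R,L)$ be the bipartite graph on disjoint copies of $R$ (the *rows*) and $L$ (the *columns*), in which row $p$ is adjacent to column $k$ if $k\in A_p$. Write $\Lambda[p,l]$ for the graph on all rows up to $p$ and all columns up to $l$.

A *block* is a component, with at least one edge, of some $\Lambda[p,l]$. A block with last row $p$ and last column $l$ is the component of $\Lambda[p,l]$ that contains row $p$. Hence there are at most $n^2$ blocks. These subproblems, and the decreasing paths in the next proof, are adapted from Capelli's work on β-acyclic formulas [5].

**Lemma 11.** *Let $\Lambda(R,L)$ be a block with last row $p$, and let $L^*$ be $L$ or $L\setminus A_p$. Then every component of $\Lambda(R\setminus\{p\},L^*)$ that has an edge is a block.*

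*Proof.* Let $\Lambda(R',L')$ be such a component, with last row $p'$ and last column $l'$. We show that it is a component of $\Lambda[p',l']$. Since $\Lambda(R,L)$ is a block, a row up to $p'$ that is adjacent to $L'$ lies in $R\setminus\{p\}$, and hence in $R'$. Likewise, a column $k$ up to $l'$ that is adjacent to $R'$ lies in $L$.

Suppose that such a column $k$ is not in $L'$. Then $L^*=L\setminus A_p$ and $k\in A_p$. Take a shortest path from $k$ to $l'$ through $\Lambda(R',L')$, and put $p$ in front of it. As $p$ has no neighbour in $L'$, this gives a chordless path
$$p=q_0,\ k=k_0,\ q_1,\ k_1,\ \dots,\ q_m,\ k_m=l',$$
with $q_1<q_0$. If $q_s<q_{s-1}$, then $k_s<_ck_{s-1}$, since otherwise (4) gives the chord $q_{s-1}k_s$. If $k_s<_ck_{s-1}$ and $s<m$, then $q_{s+1}<q_s$, since otherwise (4) gives the chord $q_{s+1}k_{s-1}$. By induction $l'<_ck$, a contradiction. □

**Theorem 5.** *If the order is W-free, then a most violated inequality among the tree inequalities of all MICs can be found in time polynomial in $b$ and the input length. Moreover, $Q_{\rm mic}$ has an extended formulation of size polynomial in $n$ and $b$.*

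*Proof.* We may assume that a cover exists. Define $\sigma$ by (5), using the row order. For any cover $X$, we can greedily choose an MIC $B$ among the maximal items of $A(X)$. Lemma 8 gives
$$\sigma(X)\ge\varphi_x(A(X))\ge\varphi_x(A(B))=\sigma(B),$$
and shows that $\sigma(B)-1$ is the least slack of a tree inequality of $B$. It therefore suffices to minimize $\sigma(X)$ over all covers $X$.

For $R,L\subseteq\mathcal N$ and $\beta\in\{0,\dots,b+1\}$, define
$$\mu(p,L)=\min\{x_k:k\in\{0\}\cup(A_p\setminus L)\}-x_p\ \ge 0,$$
$$f(R,L,\beta)=\min\Big\{\sum_{p\in X}\mu\big(p,L\setminus A(X_{>p})\big): X\subseteq R,\ a(A(X)\cap L)\ge\beta\Big\},$$
where an empty minimum is $\infty$. The required value is $f(\mathcal N,\mathcal N,b+1)$. It can be computed by two rules.

First, isolated rows of $\Lambda(R,L)$ can be left out of $X$, and both the objective and the weight $a(A(X)\cap L)$ are additive over the components. If the components with an edge are $\Lambda(R_h,L_h)$, $h=1,\dots,m$, then

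$$f(R,L,\beta)=\min\Big\{\sum_{h}f(R_h,L_h,\beta_h):\ \sum_h\beta_h=\beta,\ \beta_h\in\mathbb Z_{\ge0}\Big\}. \tag{10}$$

We evaluate this by adding one component at a time. For $m=0$ the value is $0$ if $\beta=0$ and $\infty$ otherwise.

Second, the last row $p$ of $R$ is either omitted from $X$ or included. With $\beta'=\max\{0,\beta-a(A_p\cap L)\}$, this gives

$$f(R,L,\beta)=\min\big\{f(R\setminus\{p\},L,\beta),\ \ \mu(p,L)+f(R\setminus\{p\},L\setminus A_p,\beta')\big\}. \tag{11}$$

By Lemma 11, rules (11) and (10) express the values on a block through values on blocks with fewer rows. The components of $\Lambda(\mathcal N,\mathcal N)$ are blocks, and there are at most $n^2$ blocks. This gives the algorithm, and an optimal $X$ is recovered by backtracking.

For the formulation we turn the recursion into linear constraints, in the manner of Martin [18]. Which computed values are finite does not depend on $x$. Each finite value, including the partial results in (10), is a minimum of polynomially many terms, and each term is an affine function of $x$ plus a sum of earlier values. Introduce a variable for each finite value and require it to be at most each of its terms. By induction every variable is then at most its true value, and the true values are feasible. Requiring $x\in O$, and that the variable for $f(\mathcal N,\mathcal N,b+1)$ be at least one, yields $Q_{\rm mic}$. □

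The running time cannot be made polynomial in the input length unless P = NP, because separating cover inequalities is NP-hard even without precedence constraints [15].

### 6.3 General Orders

**Theorem 6.** *For general orders, it is strongly NP-hard to decide whether a point $x\in O$ violates a clique inequality, and strongly NP-hard to decide whether it violates a tree inequality of an MIC.*

*Proof.* For cliques, take a graph $(V,F)$ and an integer $\gamma\ge1$. The items are $V\cup F$, and each edge precedes its two ends. With $M=|V|+1$, give each edge weight one and each vertex $v$ weight $M-\deg v$, and let $b=2M-1$. The conflicting pairs are exactly the pairs of non-adjacent vertices. The point equal to $1$ on $F$ and to $1/\gamma$ on $V$ violates a clique inequality if and only if the graph has a stable set with more than $\gamma$ vertices.

For covers, take a set covering instance with ground set $U$, $|U|\ge2$, sets $S_1,\dots,S_m$ and bound $\gamma\ge1$. The items are the elements, the sets, and one further item $z$. Each set is preceded by its elements and by $z$. Elements have weight $m+2$, other items have weight one, and $b=(m+2)|U|-1$. Then $B$ is a cover exactly when $U\subseteq A(B)$, so no MIC contains $z$. Let $x$ equal $\frac12-\frac1{2\gamma+1}$ on the sets and $\frac12$ elsewhere.

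In a tree inequality of an MIC $B$, every label has value at least $\frac12$. If $B$ contains an element, then some edge has label $0$. The right side of (2) is then at least $|B|/2$, and the inequality holds. Otherwise $B$ is a minimal set cover and the least right side is $(|B|-1)/2$. This gives a violation exactly when $|B|\le\gamma$. □

## 7 Application to PCKP Examples

**Example 1.** Take $m\ge2$ disjoint trees, each consisting of one item that precedes two leaves, with unit weights and $b=3$. Two items conflict exactly when they are leaves of different trees. Choosing one leaf from each tree gives $2^m$ cliques, and each defines a facet of $conv(P)$ by the conditions of [2]. Theorem 4 enforces all of these facets with $O(m^2)$ constraints.

**Example 2.** Take W itself, with $a_p=a_r=5$, $a_q=a_u=a_v=1$ and $b=9$. Inequality (9) is tight at the five affinely independent packings
$$\emptyset,\quad\{u,p\},\quad\{v,r\},\quad\{u,v,p,q\},\quad\{u,v,q,r\}.$$
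It is therefore a facet of $conv(P)$, although the cover $\{p,q,r\}$ is not minimal. Beyond the constraints of $O$, the clique and MIC families supply only $x_p+x_r\le1$, which the point with all entries $\frac12$ satisfies.

**Example 3.** The constraint "at most $K-1$ items of $C$" is a set of pairwise conflicts when $K=2$ and a single cover when $K=|C|$. For intermediate $K$, predecessor lifting does not suffice even on a forest.

Take items $v\prec p,q$ and $v'\prec p',q'$, and an isolated item $s$. Give $v,v'$ weight one and the other five items weight three, and let $b=8$. A closed set is feasible exactly when it has at most two of the five heavy items. Hence
$$x_s+(x_p+x_q-x_v)+(x_{p'}+x_{q'}-x_{v'})\le1$$
is valid. It is violated by the point with $x_s=\frac23$ and all other entries $\frac13$.

However, this point satisfies every valid inequality
$$\sum_{j\in C}x_j+\alpha(1-x_v)+\alpha'(1-x_{v'})\le2$$
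in which $C$ consists of at least three heavy items. If $\alpha,\alpha'\le0$, this holds because the heavy items sum to two. If, say, $\alpha>0$, then validity forces $C$ to consist of $p$, $q$ and one more item, with $\alpha\le1$ and $\alpha'\le0$. The left side is again at most two.

## 8 Conclusions and Future Work

The clique-based and cover-based approaches to the PCKP exhaust their respective relaxations, for all weights and capacities, on exactly the same precedence orders, namely those with no W. On these orders the first family can be separated in polynomial time and the second in pseudo-polynomial time, with extended formulations of corresponding size. Where a W is present, a non-minimal cover can give a facet that both families miss.

The precedence orders of open pit mines typically contain many copies of W, so tree inequalities of non-minimal covers are natural candidates for computational testing there. We have carried out no such experiments. It also remains to find a description of the $K$-cover relaxation for $2<K<|C|$, which by Example 3 requires further inequalities already on forests.
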